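# Wave-Informed Matrix Factorization Without the Polar Search: A Sharp Width Threshold for Global Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Building physical constraints into a learned representation usually leads to non-convex optimization. For wave-informed matrix factorization, Tetali, Harley, and Haeffele reach a global optimum by repeatedly solving a polar problem, which their main theorem reduces to a global search over wavenumbers. Here we show that this search can be removed. For data with $n$ spatial samples, every stationary point with $n$ nonzero modes at distinct wavenumbers has polar value exactly one and is globally optimal. After adding an arbitrarily small log-determinant term, every second-order stationary point is globally optimal. The threshold $n$ is sharp, even when the optimum has a single mode. We further prove that the optimal modal decomposition is always unique, and that the whole problem can be solved to accuracy $\varepsilon$ in $O(\sqrt n\log(n/\varepsilon))$ Newton steps, whatever the regularization weights. The optimality guarantee extends to linear differential operators that depend polynomially on one unknown parameter.

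## I. Introduction

Modal analysis describes a vibrating structure by a collection of spatial shapes and their time histories. Generic factorizations need not return physically meaningful shapes, while exact sinusoids are often too rigid for real media. Wave-informed matrix factorization [1], [2] lies between the two: each learned shape is penalized by its residual in a Helmholtz equation whose wavenumber is also learned. To interpret the shapes, one needs to know when a computed solution is globally optimal and whether the optimal modes are determined by the data.

### A. Related Work

The closest work is that of Tetali, Harley, and Haeffele [1], [2]. Their algorithm alternates local descent with a polar problem, which either certifies optimality or supplies a new mode. Theorem 1 of [1] reduces the polar problem to a line search. Their bound for one search is $O(\sqrt\gamma/\varepsilon)$ spectral norm evaluations, where $\gamma$ weights the wave penalty, and [1] leaves the complexity of the complete loop informal. A recent regression variant uses coordinate descent [4].

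These works build on the theory of Haeffele and Vidal [3]. For $n\times m$ data, that theory gives an optimal factorization with at most $nm$ columns, and a non-increasing path to an optimum when there are more than $nm$ columns. Following the path still requires polar solutions.

General tools also apply to the model. The line search is an $H_\infty$ norm computation, for which level-set methods are available [5], and the semidefinite representations of Chao and Vandenberghe [6] can be specialized to it. Neither describes the stationary points of the factorized objective. Landscape results such as [7], [8] concern objectives invariant under rotation of the columns, and separate wavenumbers break this invariance.

Several of our ingredients are known. Counting double zeros of a dual polynomial is classical [9], and dual polynomials also yield uniqueness results for sparse measures [10]. Our Lemma 2 is a version of the factorization theory of Gohberg, Lancaster, and Rodman [11]. Our wavenumber update is, in other notation, the optimal ensemble that Yu [12] constructed to prove a conjecture of Tóth and Petz [13]. Log-determinant barriers and the path-following analysis come from [14], [15]. Creating local minima by duplicating a unit is an idea from [16].

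### B. Contributions

*First*, we solve the polar problem in closed form at stationary points with $n$ distinct modes, and deduce that an arbitrarily small barrier removes all spurious local minima. The result holds for general convex losses and a general class of differential operators.

*Second*, we show that the optimal decomposition is unique and has at most $n$ modes. No separation, noise, or genericity assumption is needed.

*Third*, we give two deterministic algorithms for the complete problem. Neither solves a polar problem, and their iteration bounds do not involve $\gamma$.

*Finally*, we show that the width $n$ cannot be lowered, and that without the barrier no width removes all spurious local minima.

## II. Wave-Informed Matrix Factorization

Subsections II-A and II-B set up the model. The main theorem is in II-C, the algorithms are in II-D, and II-E gives a filtering interpretation. All proofs are in the supplementary material.

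### A. Problem Formulation

Let $D\in\mathbb R^{n\times N}$ and $X\in\mathbb R^{m\times N}$ have columns $d_i$ and $x_i$, and let $K=\operatorname{diag}(s_1,\dots,s_N)$ be real. We call $\xi=(D,X,K)$ a factorization of *width* $N$ and consider

$$F(\xi)=\ell(DX^\top)+\tfrac12\|X\|_F^2+\tfrac12\sum_{i=1}^N d_i^\top A(s_i)d_i. \tag{1}$$

Its infimum over all widths is $F^*$. Throughout we assume:

1. The loss $\ell$ is nonnegative, convex, and twice continuously differentiable.
2. $A(s)=\sum_{j=0}^{2q}s^jA_j$ has real symmetric coefficients, $q\ge1$, $A_{2q}\succ0$, and $A(s)\succ0$ for all real $s$.

The **wave model** is the case

$$\ell(M)=\tfrac1{2\lambda}\|Y-M\|_F^2,\qquad A(s)=I+(sI-H)^2,\qquad H=-\sqrt\gamma\,L, \tag{2}$$

where $L$ is symmetric and $\lambda,\gamma>0$. Here $q=1$. When $L$ is the Dirichlet second-difference matrix and $s_i=\sqrt\gamma\,k_i^2$, the function $\lambda F$ is exactly the objective of [1].

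Using $s_i\in\mathbb R$ in place of $k_i$ is harmless in that model. The best $s_i$ for $d_i\ne0$ is $d_i^\top Hd_i/\|d_i\|^2\in(0,4\sqrt\gamma)$. The change of variable is a local diffeomorphism for $k_i\ne0$, and a point with $k_i=0$ and $d_i\ne0$ has negative curvature in $k_i$.

More generally, one may take $A(s)=I+\gamma\mathcal L(s)^\top\mathcal L(s)$, where $\mathcal L(s)$ is any discretized operator of degree $q$ in $s$ with injective leading coefficient. This includes Helmholtz equations with variable density in any spatial dimension, and beam and plate equations. Extension to other linear PDEs is posed as future work in [1].

A factorization is **irredundant** if, for each $\sigma$, the columns $d_i$ with $s_i=\sigma$ are linearly independent. In particular, nonzero columns with distinct $s_i$ are irredundant.

### B. Model Optimization

Let $Z=-\nabla\ell(DX^\top)$, which is $(Y-DX^\top)/\lambda$ in the wave model. The polar value, in the form given by Theorem 1 of [1], is

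$$\Omega^\circ(Z)=\max_{s\in\mathbb R}\|A(s)^{-1/2}Z\|_2. \tag{3}$$

A stationary point is globally optimal precisely when $\Omega^\circ(Z)\le1$ [3]. Equivalently, $A(s)-ZZ^\top\succeq0$ for every $s$.

Define

$$\Psi(s)=\begin{bmatrix}I\\ sI\\ \vdots\\ s^{q-1}I\end{bmatrix},\qquad V=\begin{bmatrix}D\\ DK\\ \vdots\\ DK^{q-1}\end{bmatrix},\qquad P=VV^\top.$$

The columns of $V$ are $v_i=\Psi(s_i)d_i$. In the wave model, $\Psi=I$ and $V=D$. For $\mu>0$ and $P\succ0$, let

$$F_\mu(\xi)=F(\xi)-\tfrac\mu2\ln\det P,\qquad Q_\mu(s)=A(s)-ZZ^\top-\mu\Psi(s)^\top P^{-1}\Psi(s). \tag{4}$$

For $\mu=0$ the terms containing $\mu$ are omitted and $P$ may be singular. A *second-order stationary point* has zero gradient and positive semidefinite Hessian.

### C. Solving the Polar Problem

Our main result shows that local conditions determine the outcome of the global search (3).

**Theorem 1.** *Let $\mu\ge0$ and let $\xi$ be a stationary point of $F_\mu$ of any width $N$. Suppose that the $s_i$ are distinct, or that $\xi$ is second-order stationary.*

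*(a) If $\xi$ is irredundant, then $\operatorname{rank}V=N$. In particular, $N\le qn$.*

*(b) Suppose that $\operatorname{rank}V=qn$. This holds whenever $\mu>0$, and whenever $\xi$ is irredundant with $N=qn$. Then $Q_\mu(s)\succeq0$ for all real $s$, the point $\xi$ minimizes $F_\mu$ over all widths, and*

$$\Omega^\circ(Z)\le1,\qquad F(\xi)\le F^*+\tfrac12\mu qn.$$

*If $\mu=0$, then $\Omega^\circ(Z)=1$, and the maximizers in (3) are exactly the $s_i$ with $d_i\ne0$.*

*(c) In the wave model, if $D$ is square and invertible, then with $T=DKD^{-1}$,*

$$A(s)-ZZ^\top=(sI-T)^\top(sI-T)+\mu(DD^\top)^{-1}. \tag{5}$$

The case $\mu=0$ concerns the unmodified objective of [1]. For $\mu>0$, the barrier prevents modes from vanishing or duplicating one another, and this suffices for local descent to succeed.

**Corollary 1.** *At width $N\ge qn$, every strict local minimum of $F$ has value $F^*$. If $N=qn$, $\mu>0$, and $\ell$ is analytic, then the gradient flow of $F_\mu$ converges to a global minimizer of $F_\mu$ from almost every starting point.*

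The same mechanism limits the number of polar solutions for an arbitrary $Z$ and makes the modes identifiable.

**Theorem 2.** *(a) For every $Z\ne0$, problem (3) has at most $qn$ maximizers, each counted with the multiplicity of the largest singular value.*

*(b) The value $F^*$ is attained at width $qn$.*

*(c) Let $q=1$ and let $\ell$ be strictly convex, as in the wave model. For every $\sigma$, the matrices*

$$M_\sigma=\sum_{i:\,s_i=\sigma}d_ix_i^\top,\qquad P_\sigma=\sum_{i:\,s_i=\sigma}d_id_i^\top$$

*are the same for all factorizations with value $F^*$. The irredundant optimal factorization has at most $n$ modes. It is unique up to ordering, signs, and orthogonal mixing of modes with equal $s_i$.*

### D. Polar-Free Factorization Algorithm

In this subsection we consider the wave model with $Y\ne0$. Let

$$R=\ell(0)=\frac{\|Y\|_F^2}{2\lambda},\qquad \kappa=1+\frac{\|Y\|_2^2}{\lambda^2},\qquad 0<\varepsilon\le\tfrac12.$$

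*1) Gradient Descent Update:* Algorithm 1 keeps $n$ columns throughout and stops when a gradient norm is small.

**Algorithm 1.** Set $\mu=\varepsilon R/(4n)$ and $D=\sqrt\mu\,I$. Repeat:

1. Solve $D^\top DS+SD^\top D=2D^\top HD$ for symmetric $S$. Diagonalize $S=OKO^\top$ with $O$ orthogonal, and replace $D$ by $DO$.
2. Set $X=Y^\top D(D^\top D+\lambda I)^{-1}$.
3. With $g_i=Q_\mu(s_i)d_i$ and $B_i=A(s_i)+\mu P^{-1}$, compute
$$\eta=\Big(\mu^{-1}\sum_i g_i^\top B_i^{-1}g_i\Big)^{1/2},\qquad\theta=2n\eta^2.$$
4. If $\theta\le\varepsilon/4$, return $(D,X,K)$.
5. Replace each $d_i$ by $d_i-\alpha B_i^{-1}g_i$, where $\alpha=1/(2\max\{\kappa,\eta\})$.

*2) Newton Update:* For high accuracy we use the coordinates $P=DD^\top$ and $C=DKD^\top$. Every pair with $P\succ0$ and $C$ symmetric arises this way: diagonalize $P^{-1/2}CP^{-1/2}=OKO^\top$ and take $D=P^{1/2}O$. In these coordinates, $\min_XF$ equals

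$$\varphi(P,C)=\tfrac12\operatorname{tr}\big[Y^\top(P+\lambda I)^{-1}Y\big]+\tfrac12\operatorname{tr}P+\tfrac12\operatorname{tr}\big[(PH-C)^\top P^{-1}(PH-C)\big]. \tag{6}$$

This is a partially minimized form of a lifting of the type studied in [6].

**Algorithm 2.** Start from $t=1/(200R)$ and $(P,C)=(2/t)(I,H)$. While $t<2n/(\varepsilon R)$, multiply $t$ by $1+1/(8\sqrt n)$ and take one Newton step on $t\varphi-\ln\det P$. Recover $(D,K)$ as above and $X$ as in Step 2.

**Theorem 3.** *Both algorithms return a factorization of width $n$ with $F\le F^*+\varepsilon R$.*

*(a) Algorithm 1 makes at most $512\,\kappa n^2\varepsilon^{-1}\ln(1/\varepsilon)$ updates, and its output satisfies $\Omega^\circ(Z)\le1+\varepsilon/8$.*

*(b) Algorithm 2 takes at most $\lceil9\sqrt n\ln(400n/\varepsilon)\rceil$ Newton steps.*

### E. Signal Processing Interpretation of the Certificate

As observed in [1], $A(s)^{-1/2}$ is a Butterworth band-pass filter centered at $s$. For $\mu=0$, identity (5) reads

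$$G_1G_1^\top+G_2G_2^\top=I,\qquad G_1=A(s)^{-1/2}Z,\quad G_2=A(s)^{-1/2}(sI-T)^\top.$$

The filtered residual is thus one half of a power-complementary pair, so its gain cannot exceed one. The learned wavenumbers are the zeros of the other half. Each mode uses two of the $2n$ zeros of $\det Q_0$, and $n$ modes leave none at which the gain could cross one.

## III. Analytical Evaluation

Two families of data show that both the width and the barrier in Theorem 1 are needed.

**Theorem 4.** *Consider the wave model with $n\ge2$ and any $\lambda>0$. Suppose $L$ has simple eigenvalues, as the Dirichlet matrix does.*

*(a) For every $\gamma>0$ and $m\ge n$, there is a $Y$ whose optimal decomposition has $n$ modes and has the following property. At each width $1\le N<n$ there are $\binom nN$ strict local minima with different sets of wavenumbers, at most one of which is optimal even within that width.*

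*(b) For every $m$ and all sufficiently large $\gamma$, there is a rank-one $Y$ whose optimal decomposition has one mode, while at every width $N\ge1$ there is a local minimum with $F\ge c\sqrt\gamma\,F^*$. For $N<n$ this minimum can be chosen strict. The constant $c>0$ depends only on $L$.*

## IV. Results & Discussions

By Corollary 1 and Theorem 4, the model of [1] can have a suboptimal strict local minimum **if and only if $N<n$**. A sufficiently small continuous perturbation leaves a local minimum near any strict one, so no such perturbation can repair the landscape below width $n$. At width $n$, an arbitrarily small barrier repairs it completely.

| Wave model | From [1]–[3] | This paper |
|---|---|---|
| Optimality test | Global line search | Automatic at a stationary point with $n$ distinct modes |
| Width for descent to an optimum | $nm+1$, using polar solutions | $n$, using a small barrier; sharp |
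| Modes in an optimum | At most $nm$ | At most $n$; sharp |
| Uniqueness of modes | Not established | For all data |
| Iteration bound | $O(\sqrt\gamma/\varepsilon)$ evaluations per polar problem | $O(\sqrt n\log(n/\varepsilon))$ Newton steps in total |

The iteration bounds assume exact arithmetic, and the iterations involve dense matrices. An update of Algorithm 1 solves $O(n)$ linear systems of order $n$, and a Newton step solves one of order $n(n+1)$. We report no experiments and make no claim about practical speed. We also do not accelerate (3) for arbitrary $Z$, since our algorithms never evaluate it.

## V. Conclusions

A wave-informed factorization with $n$ distinct stationary modes carries its own optimality certificate. This gives a sharp width threshold, uniqueness of the modes, and algorithms that need no global search. Our argument uses one scalar parameter per mode. Models with several parameters per mode, such as separate directional wavenumbers, are not covered.

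## References

[1] H. V. Tetali, J. B. Harley, and B. D. Haeffele, "Wave physics-informed matrix factorizations," *IEEE Trans. Signal Process.*, 2024, arXiv:2312.13584.

[2] H. V. Tetali, J. B. Harley, and B. D. Haeffele, "Wave-informed matrix factorization with global optimality guarantees," arXiv:2107.09144.

[3] B. D. Haeffele and R. Vidal, "Structured low-rank matrix factorization: Global optimality, algorithms, and applications," arXiv:1708.07850.

[4] A. Beck et al., "Spatial thickness mapping in heterogeneous plate using wave physics-informed regression," arXiv:2610.00944.

[5] S. Boyd and V. Balakrishnan, "A regularity result for the singular values of a transfer matrix and a quadratically convergent algorithm for computing its $L_\infty$-norm," *Systems Control Lett.*, 1990.

[6] H.-H. Chao and L. Vandenberghe, "Semidefinite representations of gauge functions for structured low-rank matrix decomposition," arXiv:1604.02500.

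[7] N. Boumal, V. Voroninski, and A. S. Bandeira, "The non-convex Burer–Monteiro approach works on smooth semidefinite programs," arXiv:1606.04970.

[8] A. D. McRae and R. Y. Zhang, "Sharp recovery and landscape guarantees for the nonconvex matrix LASSO," arXiv:2604.19381.

[9] S. Karlin and W. J. Studden, *Tchebycheff Systems*. Interscience, 1966.

[10] T. Debarre, Q. Denoyelle, and J. Fageot, "On the uniqueness of solutions for the basis pursuit in the continuum," arXiv:2009.11855.

[11] I. Gohberg, P. Lancaster, and L. Rodman, "Spectral analysis of selfadjoint matrix polynomials," *Ann. of Math.*, 1980.

[12] S. Yu, "Quantum Fisher information as the convex roof of variance," arXiv:1302.5311.

[13] G. Tóth and D. Petz, "Extremal properties of the variance and the quantum Fisher information," arXiv:1109.2831.

[14] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

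[15] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[16] K. Fukumizu and S. Amari, "Local minima and plateaus in hierarchical structures of multilayer perceptrons," *Neural Networks*, 2000.

[17] S. Łojasiewicz, "Sur les trajectoires du gradient d'une fonction analytique," *Seminari di Geometria*, Bologna, 1984.

[18] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid saddle points," arXiv:1710.07406.

## VI. Supplementary Material

Hats denote quantities belonging to a second factorization $\hat\xi$, of any width. The matrices $Z$ and $Q_\mu$ always belong to $\xi$.

### A. Solution to the Polar Problem at Stationary Points

We begin with two lemmas.

**Lemma 1.** *Suppose $X=Z^\top D$, and write $M=DX^\top$. For every $\hat\xi$,*

$$\begin{aligned}F(\hat\xi)-F(\xi)={}&\big[\ell(\hat M)-\ell(M)+\langle Z,\hat M-M\rangle\big]+\tfrac12\|\hat X-Z^\top\hat D\|_F^2\\&+\tfrac12\sum_j\hat d_j^\top Q_0(\hat s_j)\hat d_j-\tfrac12\sum_id_i^\top Q_0(s_i)d_i,\end{aligned}\tag{7}$$

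*and the bracket is nonnegative.*

*Proof.* Completing the square gives

$$F(\hat\xi)=\ell(\hat M)+\langle Z,\hat M\rangle+\tfrac12\|\hat X-Z^\top\hat D\|_F^2+\tfrac12\sum_j\hat d_j^\top Q_0(\hat s_j)\hat d_j.$$

Subtract the same formula at $\xi$. The bracket is nonnegative by convexity. ∎

**Lemma 2.** *Let $Q$ be a real symmetric matrix polynomial of degree $2q$ with leading coefficient $A_{2q}\succ0$. Suppose that*

$$Q(s_i)d_i=0\ \text{ for all }i,\qquad d_i^\top Q'(s_i)d_j=0\ \text{ whenever }s_i=s_j. \tag{8}$$

*(a) If the pairs $(d_i,s_i)$ are irredundant, then $V$ has independent columns.*

*(b) If $V$ is square and invertible, then $Q(s)\succ0$ for real $s\notin\{s_1,\dots,s_N\}$. If also $q=1$, then $Q(s)=(sI-T)^\top A_2(sI-T)$ with $T=DKD^{-1}$.*

*Proof.* Put $U(s)=D(sI-K)^{-1}$. For large $|s|$,

$$U(s)=\sum_{j\ge0}s^{-j-1}DK^j.$$

The $(i,j)$ entry of $U^\top QU$ is

$$\frac{d_i^\top Q(s)d_j}{(s-s_i)(s-s_j)}.$$

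By (8) and symmetry, the numerator vanishes at $s_i$ and at $s_j$, and it vanishes to second order if they coincide. Hence $U^\top QU$ is a matrix polynomial.

(a) Suppose $Vc=0$. Then $U(s)c=O(|s|^{-q-1})$, so the polynomial $c^\top U^\top QUc$ is $O(s^{-2})$ at infinity and is therefore zero. Since $Q(s)\succ0$ for large $s$, the rational function $U(s)c$ vanishes identically. Its residue at $\sigma$ is $\sum_{i:s_i=\sigma}c_id_i$. Irredundancy now gives $c=0$.

(b) Let $W$ consist of the last $n$ columns of $V^{-1}$. Then $DK^jW=0$ for $j<q-1$ and $DK^{q-1}W=I$, so

$$U(s)W=s^{-q}I+O(|s|^{-q-1}).$$

The polynomial $(UW)^\top Q(UW)$ tends to $A_{2q}$ at infinity, so it equals $A_{2q}$. Away from the $s_i$, the square matrix $UW$ is thus invertible and $Q(s)\succ0$. For $q=1$ we have $UW=(sI-T)^{-1}$, which gives the formula. ∎

**Proof of Theorem 1.** The polynomial $Q_\mu$ has leading coefficient $A_{2q}$. Differentiating $F_\mu$ gives

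$$\nabla_{x_i}F_\mu=x_i-Z^\top d_i,\qquad\nabla_{d_i}F_\mu=Q_\mu(s_i)d_i-Z(x_i-Z^\top d_i),$$

$$\partial_{s_i}F_\mu=\tfrac12d_i^\top Q_\mu'(s_i)d_i,$$

where $Q_\mu'$ is the derivative in $s$ with $Z$ and $P$ fixed. Stationarity therefore gives $X=Z^\top D$ and all of (8) for $Q_\mu$, except for pairs $i\ne j$ with $s_i=s_j$.

If there is such a pair, the Hessian is positive semidefinite by hypothesis. Rotate columns $i,j$ of both $D$ and $X$ through an angle $\vartheta$, so that $d_i(\vartheta)=d_i\cos\vartheta+d_j\sin\vartheta$. Then replace $s_i$ by $s_i+t$, and call the resulting objective value $\chi(\vartheta,t)$.

Because $s_i=s_j$, the rotation alone preserves $F_\mu$, $Z$, and $P$. Hence $\chi_{\vartheta\vartheta}(0,0)=0$. Since $\nabla F_\mu(\xi)=0$, the Hessian of $\chi$ at the origin is also positive semidefinite, which forces $\chi_{\vartheta t}(0,0)=0$. On the other hand,

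$$\chi_t(\vartheta,0)=\tfrac12d_i(\vartheta)^\top Q_\mu'(s_i)d_i(\vartheta),\qquad\text{so}\qquad\chi_{\vartheta t}(0,0)=d_i^\top Q_\mu'(s_i)d_j.$$

This proves (8). Parts (a) and (c) follow from Lemma 2.

For (b), apply Lemma 2(b) to $qn$ independent columns of $V$. Then $Q_\mu(s)\succ0$ away from the selected $s_i$, and $Q_\mu(s)\succeq0$ everywhere by continuity. Since $Q_0\succeq Q_\mu$, we obtain $\Omega^\circ(Z)\le1$.

If $\mu=0$, then $Q_0(s)$ is singular exactly at the $s_i$ with $d_i\ne0$. These are therefore the points where $\|A(s)^{-1/2}Z\|_2=1$. Moreover, (7) gives $F(\xi)=F^*$.

If $\mu>0$, then

$$\sum_id_i^\top Q_0(s_i)d_i=\mu\sum_iv_i^\top P^{-1}v_i=\mu qn,\qquad\sum_j\hat d_j^\top Q_0(\hat s_j)\hat d_j\ge\mu\operatorname{tr}(P^{-1}\hat P).$$

By (7), $F(\hat\xi)\ge F(\xi)-\mu qn/2$ for every $\hat\xi$. When $\hat P\succ0$, (7) also gives

$$F_\mu(\hat\xi)-F_\mu(\xi)\ge\tfrac\mu2\big[\operatorname{tr}(P^{-1}\hat P)-qn-\ln\det(P^{-1}\hat P)\big]\ge0,$$

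by the inequality $x-1-\ln x\ge0$ applied to the eigenvalues of $P^{-1}\hat P$. ∎

### B. The Global Optimum Is Reachable and Unique

**Lemma 3.** *For $\mu>0$ and $N=qn$, the sublevel sets of $F_\mu$ are compact.*

*Proof.* The assumptions on $A$ give a constant $c>0$ with

$$d^\top A(s)d\ge c(1+s^2)\|\Psi(s)d\|^2\ge c(1+s^2)\|d\|^2. \tag{9}$$

By Hadamard's inequality,

$$F_\mu\ge\tfrac12\|X\|_F^2+\sum_i\Big[\tfrac c2(1+s_i^2)\|v_i\|^2-\mu\ln\|v_i\|\Big].$$

Each bracket is bounded below. On a sublevel set, the $\|v_i\|$ are therefore bounded above and away from zero, and $D,X,K$ are bounded. The set is closed because $F_\mu\to\infty$ as $\det V\to0$. ∎

**Proof of Corollary 1.** If $d_i=0$, then $F$ is constant in $s_i$. If two nonzero columns have equal $s_i$, then $F$ is constant under their rotation. A strict local minimum thus has nonzero columns and distinct $s_i$, and Theorem 1 applies.

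For the second claim, Lemma 3 keeps each trajectory in a compact subset of the domain. Such a gradient trajectory of an analytic function converges to a stationary point [17]. The time-one map of the flow is a smooth self-map of the domain with invertible differential, equal to $\exp(-\nabla^2F_\mu)$ at stationary points. By Theorem 1, at a non-optimal stationary point this differential has an eigenvalue greater than one. For a $C^1$ self-map of a manifold with everywhere invertible differential, the points whose iterates converge to such fixed points form a null set [18, Theorem 2]. ∎

**Proof of Theorem 2.** (a) Scale $Z$ so that $\Omega^\circ(Z)=1$. Then $Q_0(s)=A(s)-ZZ^\top\succeq0$, and $\dim\ker Q_0(s)$ is the multiplicity of the singular value one of $A(s)^{-1/2}Z$.

For $d\in\ker Q_0(\sigma)$, the function $d^\top Q_0(s)d$ is minimized at $\sigma$, so $d^\top Q_0'(\sigma)d=0$. By polarization, bases of any finite collection of these kernels satisfy (8). They are irredundant, so Lemma 2(a) bounds their total dimension by $qn$. For $q=1$, it also shows that the kernels form a direct sum.

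(b) By Lemma 3, $F_\mu$ has a minimizer of width $qn$. By Theorem 1, this minimizer satisfies $F\le F^*+\mu qn/2$. Let $\mu\to0$. By (9), along a subsequence $D$ and $X$ converge, and each $s_i$ either converges or satisfies $|s_i|\to\infty$. In the latter case $d_i\to0$, and we assign $s_i=0$ in the limit. The limiting factorization has $F\le F^*$.

(c) Let $F(\xi)=F^*$. Appending the mode $(td,tZ^\top d,s)$ changes $F$ by $\frac{t^2}2d^\top Q_0(s)d+O(t^4)$, so $Q_0(s)\succeq0$ for all $s$. Stationarity gives $X=Z^\top D$ and $Q_0(s_i)d_i=0$.

For any other minimizer $\hat\xi$, all terms in (7) must vanish. By strict convexity,

$$\hat M=M,\qquad\hat X=Z^\top\hat D,\qquad\hat d_j\in\ker Q_0(\hat s_j).$$

The columns of $M_\sigma$ and $\hat M_\sigma$ lie in $\ker Q_0(\sigma)$. These kernels form a direct sum by the argument in (a), so $\hat M_\sigma=M_\sigma$.

Next, $M_\sigma Z^\top=P_\sigma ZZ^\top=P_\sigma A(\sigma)$, and the same holds with hats. Hence $\hat P_\sigma=P_\sigma$. A matrix $D_\sigma$ with independent columns is determined by $D_\sigma D_\sigma^\top$ up to a right orthogonal factor, and $X=Z^\top D$ determines the time histories.

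Finally, any optimum can be made irredundant by rotating within each group of equal $s_i$ and deleting zero columns. It then has at most $n$ columns by Theorem 1(a). ∎

### C. Convergence of the Gradient Algorithm

*Steps 1 and 2.* In the wave model,

$$\sum_id_i^\top A(s_i)d_i=\|D\|_F^2+\|HD-DK\|_F^2.$$

The equation in Step 1 is the normal equation for minimizing $\|HD-DS\|_F^2$ over symmetric $S$. It has a unique solution when $D$ is invertible. Rotating $D$ and $X$ by $O$ preserves the other terms of $F_\mu$, and Step 2 minimizes over $X$. These two steps therefore do not increase $F_\mu$. After them,

$$X=Z^\top D,\qquad T+T^\top=2H,\qquad\|X\|_2^2\le\|Y\|_2^2/(4\lambda), \tag{10}$$

where $T=DKD^{-1}$. The last bound uses $x/(x^2+\lambda)\le1/(2\sqrt\lambda)$.

We next prove a version of Theorem 1 for approximately stationary points, with constants free of $\gamma$.

**Lemma 4.** *If $\theta\le1/8$ at Step 3, then for all $s$ and all $\hat\xi$,*

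$$Q_0(s)\succeq\tfrac\mu2P^{-1}-\theta A(s), \tag{11}$$

$$F(\xi)-F(\hat\xi)\le\mu n+\tfrac\theta4F(\xi)+\theta F(\hat\xi)-\tfrac\mu4\operatorname{tr}(P^{-1}\hat P). \tag{12}$$

*Proof.* By (10), the matrix $G=Q_\mu(s)-(sI-T)^\top(sI-T)$ does not depend on $s$. Since $Td_i=s_id_i$, it satisfies $Gd_i=g_i$.

Fix $s$ and $d=Dc$, and put

$$a=(d^\top A(s)d)^{1/2},\qquad b=\sqrt\mu\,\|c\|,\qquad r=\|(sI-T)d\|,\qquad\tau=\mu\operatorname{tr}P^{-1}.$$

Then $b^2=\mu d^\top P^{-1}d$ and $\|d\|\le a$. The triangle inequality for the stacked vector $(d,(s_iI-H)d,\sqrt\mu\,c)$ gives

$$(d^\top B_id)^{1/2}\le a+b+|s-s_i|\,a.$$

Also $(sI-K)c=D^{-1}(sI-T)d$, so $\sqrt\mu\,\|(sI-K)c\|\le\sqrt\tau\,r$. By the Cauchy–Schwarz and triangle inequalities,

$$|d^\top Gd|=\Big|\sum_ic_i\,d^\top g_i\Big|\le\sqrt\mu\,\eta\Big(\sum_ic_i^2\,d^\top B_id\Big)^{1/2}\le\eta b(a+b)+\eta\sqrt\tau\,ar.$$

We have $\eta\le1/4$, together with

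$$\eta ab\le\eta^2a^2+b^2/4,\qquad\eta\sqrt\tau\,ar\le r^2+\eta^2\tau a^2/4.$$

It follows that

$$d^\top Q_0(s)d=b^2+r^2+d^\top Gd\ge\tfrac12b^2-\eta^2(1+\tau/4)a^2. \tag{13}$$

To bound $\tau$, sum (13) over an orthonormal eigenbasis of $H$, taking $s$ to be the corresponding eigenvalue each time. Then $a=1$ and $d^\top Q_0(s)d\le1$. Since $n\eta^2\le1/16$, we get

$$n\ge\tau/2-(1+\tau/4)/16.$$

Hence $\tau\le3n$ and $\eta^2(1+\tau/4)\le\theta$, which proves (11).

Cauchy–Schwarz and the arithmetic–geometric mean inequality also give

$$\sum_id_i^\top Q_0(s_i)d_i=\mu n+\sum_id_i^\top g_i\le\mu n+\sqrt\mu\,\eta\sqrt{2F(\xi)+\mu n}\le2\mu n+\tfrac\theta2F(\xi).$$

By (11),

$$\sum_j\hat d_j^\top Q_0(\hat s_j)\hat d_j\ge\tfrac\mu2\operatorname{tr}(P^{-1}\hat P)-2\theta F(\hat\xi).$$

Substituting both bounds in (7) proves (12). ∎

**Proof of Theorem 3(a).** *Accuracy.* Suppose $\theta\le1/8$. Take $F(\hat\xi)=F^*\le R$ in (12) and rearrange:

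$$F(\xi)\le(1+2\theta)F^*+2\mu n\le F^*+2\theta R+\varepsilon R/2\le2R. \tag{14}$$

At termination $\theta\le\varepsilon/4$, so $F\le F^*+\varepsilon R$. By (11), $\Omega^\circ(Z)\le\sqrt{1+\theta}\le1+\varepsilon/8$.

*Initial gap.* Let $E=F_\mu(\xi)-\min F_\mu$. The first execution of Step 1 gives $S=H$, so after Step 2 we have $F_\mu\le R+\frac{\mu n}2(1-\ln\mu)$. At every point,

$$F_\mu\ge\tfrac12\operatorname{tr}P-\tfrac\mu2\ln\det P\ge\tfrac{\mu n}2(1-\ln\mu).$$

Thus $E\le R$ initially. This calculation is valid for any $\mu>0$.

*Decrease in one update.* Let $\Delta$, with columns $\delta_i$, be the change in Step 5. Then

$$\sum_i\delta_i^\top B_i\delta_i=\alpha^2\mu\eta^2,\qquad\|D^{-1}\Delta\|_F\le\alpha\eta\le\tfrac12.$$

In particular $D$ remains invertible. For $\|W\|_F\le1/2$, the logarithmic series gives $-\ln\det(I+W)\le-\operatorname{tr}W+\|W\|_F^2$. With $X$ and $K$ fixed, the change in $F_\mu$ is therefore at most

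$$-\alpha\mu\eta^2+\tfrac1{2\lambda}\|\Delta X^\top\|_F^2+\tfrac12\sum_i\delta_i^\top A(s_i)\delta_i+\mu\|D^{-1}\Delta\|_F^2\le-\alpha\mu\eta^2+\kappa\alpha^2\mu\eta^2,$$

where we used (10). Writing $\bar\theta=\min\{\theta,1/8\}$, the decrease is at least

$$\tfrac12\alpha\mu\eta^2\ge\frac\mu{4\kappa}\min\{\eta^2,1\}\ge\frac{\mu\bar\theta}{8n\kappa}. \tag{15}$$

*Number of updates.* Consider a pass that does not stop, so that $\bar\theta\ge\varepsilon/4$. We claim that also $\bar\theta\ge E/(8R)$. If $\theta\ge1/8$, this follows from $E\le R$.

Otherwise, apply (12) with $\hat\xi$ a minimizer of $F_\mu$. Theorem 1 gives $F(\hat\xi)\le2R$, and (14) gives $F(\xi)\le2R$. Since $\ln x\le x/2$ and $\mu n=\varepsilon R/4\le\theta R$,

$$E\le\mu n+3\theta R+\tfrac\mu2\Big[\ln\det(P^{-1}\hat P)-\tfrac12\operatorname{tr}(P^{-1}\hat P)\Big]\le4\theta R.$$

This proves the claim.

Averaging the two lower bounds gives $\bar\theta\ge(E+2\varepsilon R)/(16R)$. By (15), each update multiplies $E+2\varepsilon R$ by at most $1-\varepsilon/(512\kappa n^2)$. This quantity starts at most $2R$ and never falls below $2\varepsilon R$. The stated bound follows. ∎

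### D. Convergence of the Newton Algorithm

We use the following facts from [15, Theorems 4.1.12–4.1.14]. Let $f$ be a closed convex function on an open domain, with positive definite Hessian and a minimizer $u^*$. Suppose $|f'''|\le2(f'')^{3/2}$ along every line. Write $\|\cdot\|_u$ for the Hessian norm at $u$, and $\delta$ for the dual norm of $\nabla f(u)$. Then:

- $\delta-\ln(1+\delta)\le f(u)-f(u^*)$.
- If $\delta<1$, then $\|u-u^*\|_u\le\delta/(1-\delta)$.
- If $\delta<1$, a Newton step stays in the domain, and the new value of $\delta$ is at most $(\delta/(1-\delta))^2$.

**Proof of Theorem 3(b).** Formula (6) follows from ridge regression in $X$ and the identity $PH-C=D(HD-DK)^\top$. Hence $f_t=t\varphi-\ln\det P$ equals $t\min_XF_{2/t}$. By Lemma 3 and Theorem 1, it has a minimizer $u_t$ with $\varphi(u_t)\le F^*+n/t$.

*The hypotheses hold for $f_t$.* Along a line in $(P,C)$, each nonlinear term of $2\varphi$ has the form $\psi=\operatorname{tr}(W^\top S^{-1}W)$, where $W$ is affine and $S$ is $P$ or $P+\lambda I$. With $J=\dot W-\dot PS^{-1}W$, differentiation gives

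$$\psi''=2\operatorname{tr}(J^\top S^{-1}J),\qquad\psi'''=-6\operatorname{tr}(J^\top S^{-1}\dot PS^{-1}J).$$

Put $\beta=\|P^{-1/2}\dot PP^{-1/2}\|_F$. Then $-\beta S\preceq\dot P\preceq\beta S$, so $|\psi'''|\le3\beta\psi''$. With $a^2=t\varphi''\ge0$, we obtain

$$f_t''=a^2+\beta^2,\qquad|f_t'''|\le3a^2\beta+2\beta^3\le2(a^2+\beta^2)^{3/2}.$$

The Hessian is positive definite: $\beta>0$ if $\dot P\ne0$, and $\varphi''=\operatorname{tr}(\dot CP^{-1}\dot C)$ if $\dot P=0$. Finally, $f_t\to\infty$ at the boundary of the domain.

*Each stage ends with $\delta\le1/9$.* The initial gap calculation in Subsection C, with $\mu=2/t$, gives $f_t-\min f_t\le tR=1/200$ at the start. Since $1/9-\ln(10/9)>1/200$, initially $\delta\le1/9$.

Let $\rho=1+1/(8\sqrt n)$. We have

$$\nabla f_{\rho t}=\rho\nabla f_t+(\rho-1)\nabla\ln\det P,\qquad\nabla^2f_{\rho t}\succeq\nabla^2f_t.$$

The dual norm of $\nabla\ln\det P$ is at most $\sqrt n$, because $|\operatorname{tr}(P^{-1}\dot P)|\le\sqrt n\,\beta$. After increasing $t$, we therefore have $\delta\le\rho/9+1/8\le1/4$. One Newton step restores $\delta\le1/9$.

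*Accuracy and number of steps.* At the final point $u$, convexity gives

$$t\big(\varphi(u)-\varphi(u_t)\big)\le\langle t\nabla\varphi(u),u-u_t\rangle\le\big(\tfrac19+\sqrt n\big)\cdot\tfrac18\le n.$$

Thus $\varphi(u)\le F^*+2n/t\le F^*+\varepsilon R$. The parameter $t$ must grow by a factor $400n/\varepsilon$, and $\ln\rho\ge1/(9\sqrt n)$. This gives the step count. ∎

### E. The Width and the Barrier Are Necessary

Scaling $(Y,D,X)$ by $(\lambda,\sqrt\lambda,\sqrt\lambda)$ reduces Theorem 4 to $\lambda=1$. We work in an orthonormal basis in which $H=\operatorname{diag}(h_1,\dots,h_n)$.

**Proof of Theorem 4(a).** Let $\Delta=\min_{i\ne j}|h_i-h_j|$. Choose distinct $y_j\in(1,\sqrt{1+\Delta^2})$ and set $Y=[\operatorname{diag}(y),\,0]$. For a nonempty $J\subseteq\{1,\dots,n\}$, take the modes

$$d_j=\sqrt{y_j-1}\,e_j,\qquad x_j=\sqrt{y_j-1}\,e_j,\qquad s_j=h_j\qquad(j\in J).$$

Then $Z=[\operatorname{diag}(z),\,0]$, where $z_j=1$ for $j\in J$ and $z_j=y_j$ otherwise. Hence $X=Z^\top D$ and

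$$Q_0(s)=\operatorname{diag}\big((s-h_l)^2+1-z_l^2\big)_{l=1}^n.$$

For $j\in J$ and $s$ near $h_j$, entry $j$ equals $(s-h_j)^2$ and all other diagonal entries are positive. By (7), every nearby $\hat\xi$ has $F(\hat\xi)\ge F(\xi)$. Equality requires $\hat s_j=h_j$, $\hat d_j\parallel e_j$, $\hat X=Z^\top\hat D$, and $\hat M=M$. Near $\xi$, these conditions force $\hat\xi=\xi$.

The value of this strict local minimum is

$$\tfrac12\|Y\|_F^2-\tfrac12\sum_{j\in J}(y_j-1)^2,$$

which is smallest for only one $J$ of each size. For $J=\{1,\dots,n\}$, Theorems 1 and 2 identify the point as the optimal decomposition. ∎

**Proof of Theorem 4(b).** Write $g=\sqrt\gamma$ and $h_j=g\omega_j$. All limits below are as $g\to\infty$ with $L$ fixed. Put $\delta=\frac12\min_{j\ge2}|\omega_j-\omega_1|$ and $b_j=\delta^2/(\omega_j-\omega_1)^2\in(0,1/4]$ for $j\ge2$. Take $Y=ye_1^\top$ with

$$y_1=\delta g,\qquad y_j=\sqrt{1-b_j/2}\quad(j\ge2).$$

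*Reduction.* The rows of $X$ after the first contribute a nonnegative amount to $F$, which vanishes only when they are zero. We may thus assume $m=1$.

Let $w_i=x_i^2$ and $\rho(t)=1/(1+t^2)$. The objective is a strictly convex quadratic in $D$, with minimum

$$\Phi=\frac12\sum_j\frac{y_j^2}{1+u_j}+\frac12\sum_iw_i,\qquad u_j=\sum_iw_i\rho(s_i-h_j).$$

A local minimum of $\Phi$ with all $w_i>0$ gives a local minimum of $F$, and strictness is preserved.

Put $z_j=y_j/(1+u_j)$ and $p(s)=\sum_jz_j^2\rho(s-h_j)$. At a stationary point with all $w_i>0$, we have $p(s_i)=1$ and $p'(s_i)=0$. Convexity of $u\mapsto1/(1+u)$ then gives, for every competitor of any width,

$$2(\hat\Phi-\Phi)\ge\sum_i\hat w_i\big(1-p(\hat s_i)\big). \tag{16}$$

*Strict minima for $N<n$.* Index the modes by a set $J\subseteq\{2,\dots,n\}$ of size $N$, and write $s_i=h_i+t_i$. For $j\ne i$,

$$\rho(s_i-h_j)=\frac{g^{-2}}{g^{-2}+(\omega_i-\omega_j+t_i/g)^2}.$$

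Also $y_1^2/(1+u_1)-y_1^2=-\delta^2g^2u_1/(1+u_1)$. Thus $2\Phi-y_1^2$ extends analytically in $(w,t,1/g)$ to $1/g=0$. There it equals a constant plus

$$\sum_{i\in J}\Big[\frac{y_i^2}{1+w_i\rho(t_i)}+(1-b_i)w_i\Big].$$

This function is stationary at $t_i=0$, $w_i=y_i/\sqrt{1-b_i}-1>0$, where its Hessian is diagonal and positive definite. By the implicit function theorem, for large $g$ there is a nearby strict local minimum of $\Phi$, with value $y_1^2/2+O(1)$.

*Minima at every width.* For $J=\{2\}$ we have $p''(s_2)\to-2(1-b_2)<0$, since the terms with $j\ne2$ contribute $O(g^{-2})$. Hence $p\le1$ near $s_2$. Replace this mode by $N$ copies of weight $w_2/N$. This preserves $\Phi$, $p$, and stationarity, so (16) shows that the new point is a local minimum.

*The global optimum.* For a single mode $(w,h_1+t)$ we have $w=u_1(1+t^2)$, and so

$$2\Phi=2y_1-1+\frac{(y_1-1-u_1)^2}{1+u_1}+u_1t^2+\sum_{j\ge2}\frac{y_j^2}{1+u_j}.$$

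The choice $w=y_1-1$, $t=0$ gives $2\Phi\le2y_1-1+n$. Any single mode that is at least as good has $u_1=y_1+O(\sqrt{y_1})$ and $t^2=O(1/y_1)$. A best single mode therefore exists. It is stationary, with $t\to0$ and $z_1\to1$.

For this mode and large $g$, the function $p$ is concave on $|s-h_1|\le1/2$. Indeed, $\rho''\le-1/4$ on $[-1/2,1/2]$, and the terms with $j\ge2$ contribute $O(g^{-4})$. Stationarity then gives $p\le1$ on this interval. Outside it, since the gaps between the $h_j$ tend to infinity,

$$p(s)\le\max\{4/5,\,y_2^2,\dots,y_n^2\}+o(1)<1$$

uniformly in $s$. By (16), this single mode is globally optimal, and $F^*=y_1+O(1)$.

For large $g$, the local minima constructed above therefore satisfy $F/F^*\ge y_1/3=\delta\sqrt\gamma/3$. ∎
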